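# A Rank-Width Dichotomy for Model Checking in Propositional and Modal Team Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmood and Meier began the parameterised study of model checking (MC) in propositional dependence logic (PDL). All of their tractable parameters bound the size of the team. We study a parameter that bounds neither the team nor the formula: the rank-width of a graph that joins the syntax tree to the team or, in the modal case, to the Kripke model. Under lax semantics, we classify every logic that arises from modal dependence logic with Boolean disjunction by adding finitely many first-order atoms, such as independence or inclusion, and optionally intuitionistic implication or Boolean negation. If neither connective is added, or if only implication is added and all atoms are downwards closed, then MC is fixed-parameter tractable in rank-width plus modal depth. In every other case, MC is PSPACE-complete already on propositional instances of constant rank-width. For PDL itself, we give an algorithm with runtime $2^{2^{O(r)}}n^{O(1)}$ for rank-width $r$. This is optimal under the exponential time hypothesis.

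**Keywords:** Dependence Logic · Team Semantics · Parameterised Complexity · Model Checking · Rank-Width

## 1 Introduction

Dependence logic [22] evaluates formulas on sets of assignments, called *teams*. Its atom $\mathsf{dep}(P;Q)$ expresses a functional dependency, and its disjunction, the *split-junction*, divides the team between the disjuncts. The propositional [24] and modal [23] variants have been extended by many further atoms and connectives. Model checking is NP-complete for PDL [7]. It becomes PSPACE-complete with intuitionistic implication [8, 12] or Boolean negation [13].

Mahmood and Meier [19] asked which structural restrictions make this problem tractable. They showed that the treewidth of the formula does not help. They also considered the treewidth of the formula together with the team, and found that it already bounds the team size. Each of their positive results for MC reduces in this way to small teams. This leaves open whether structure helps when team and formula are both large.

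Courcelle's theorem and its clique-width version [6] give no direct answer. They concern a fixed sentence, whereas here the formula is part of the input and each split-junction is a new set quantifier.

**Example 1.** Let the assignments of a team $T$ be lectures. Each lecture has its own identifying variable. For each student group $e$, the variable $p_e$ marks the lectures that $e$ attends, and $Q_e$ lists their identifying variables. A set of lectures fits into one time slot if and only if it satisfies
$$\varphi=\bigwedge_e\big(\neg p_e\lor\mathsf{dep}(;Q_e)\big).$$
So $T\models\varphi\lor\varphi\lor\varphi$ says that three slots suffice. All parameters that make MC tractable in [19] grow with the number of lectures. The parameter of this paper is $O(k)$ if the attendance graph has treewidth $k$.

**Applications.** A team is a database table, and a largest subteam satisfying a constraint is a repair with the fewest deletions. Our algorithm represents all satisfying subteams at once, so it also finds and counts such repairs (Corollary 16).

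| Added connectives | Atoms | Propositional, parameter rw | Modal, parameter rw + modal-depth |
|---|---|---|---|
| none | any | FPT | FPT |
| $\to$ | all downwards closed | FPT | FPT |
| $\to$ | one not downwards closed | PSPACE-complete | PSPACE-complete |
| $\sim$, with or without $\to$ | any | PSPACE-complete | PSPACE-complete |

**Table 1.** The classification of Theorem 18 for finite sets of first-order atoms. Hardness holds for a constant value of the parameter.

**Contributions.** Our parameter rw is the rank-width of the graph that joins the syntax tree to the model. The main result is the dichotomy in Table 1. Its tractable cases place no bound on the team size, the formula size, the number of splits, the arity of atoms or the nesting of implications. They include modal dependence, independence and intuitionistic dependence logic of bounded modal depth. With implication, a single atom that is not downwards closed destroys tractability.

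The general algorithm has a non-elementary parameter dependence, which is unavoidable under the exponential time hypothesis (ETH). Unless P = NP, the modal depth cannot be dropped from the parameter, and the syntax tree cannot be replaced by the syntax circuit (Theorem 19). For PDL, we obtain a doubly exponential dependence and show that it is optimal under ETH (Theorems 21 and 22).

The key observation is that a cut of low rank breaks the formula into a few long chains of connectives. We prove that the other side of the cut perceives only a bounded amount of information about such a chain, whatever its length.

**Related work.** The parameters of [19] were carried over to inclusion and independence logic in [20], and a first-order counterpart of that study is [15]. MC for PDL generalises CNF satisfiability, which is tractable on bounded signed clique-width [10]. QBF is tractable when treewidth and alternation are both bounded [5], but PSPACE-complete when only the width is [1]. Compiling formulas bottom-up into minimised tree-shaped diagrams is a known method [2, 3], as is eliminating a quantifier block at the cost of one exponential [4]. The new ingredient is a bound on the diagrams that is independent of the number of quantifiers.

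**Organisation of the article.** Section 2 defines the logics and parameters. Section 3 gives the general algorithm, Section 4 completes the dichotomy, and Section 5 treats PDL. The result marked (⋆) is proved in the appendix.

## 2 Preliminaries

We use standard notions from complexity theory and Ehrenfeucht–Fraïssé games [18].

### 2.1 Parameterised Complexity

A problem with parameter $k$ is in FPT if it can be solved in time $f(k)\,n^{O(1)}$, where $f$ is computable and $n$ is the input length. ETH implies that 3-colourability of $N$-vertex graphs cannot be decided in time $2^{o(N)}$ [14]. We write $\exp_0(x)=x$, $\exp_{h+1}(x)=2^{\exp_h(x)}$ and $\operatorname{tow}(h)=\exp_h(1)$.

### 2.2 Team Logics

A *model* consists of a finite set $W$ of worlds, a relation $R\subseteq W^2$, and a value $w(p)\in\{0,1\}$ for each world $w$ and variable $p$. A *team* is a subset of $W$. The following is a variant of the generalised atoms of [16] that allows unbounded arity.

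**Definition 2 (Atoms).** A *first-order atom* is given by a set $J\subseteq\{1,\dots,k\}^2$ and an equality-free first-order sentence over binary symbols $E_{ij}$, $(i,j)\in J$. Its arguments are tuples $\bar x_1,\dots,\bar x_k$ of variables with $|\bar x_i|=|\bar x_j|$ for $(i,j)\in J$. It holds in a team $Z$ if the sentence is true over the possibly empty universe $Z$, where $E_{ij}(s,t)$ means $s(\bar x_i)=t(\bar x_j)$.

For instance, dependence is $\forall s\forall t\,(E_{11}(s,t)\Rightarrow E_{22}(s,t))$ and inclusion is $\forall s\exists t\,E_{12}(s,t)$. Exclusion, conditional independence and non-emptiness are also first-order atoms.

Formulas are built from $\top$, $\bot$, literals and atoms by the operators below. The connectives $\land$, $\lor$ and $\sqcup$ may have any positive number of operands.

**Definition 3 (Team semantics).** Every team satisfies $\top$, and only the empty team satisfies $\bot$. A team satisfies a literal if all its worlds do. Furthermore:

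- $Z\models\varphi\land\psi$ iff $Z\models\varphi$ and $Z\models\psi$.
- $Z\models\varphi\sqcup\psi$ iff $Z\models\varphi$ or $Z\models\psi$.
- $Z\models\varphi\lor\psi$ iff $Z=Z_1\cup Z_2$ for some $Z_1\models\varphi$ and $Z_2\models\psi$.
- $Z\models\varphi\to\psi$ iff every subteam of $Z$ that satisfies $\varphi$ satisfies $\psi$.
- $Z\models{\sim}\varphi$ iff $Z\not\models\varphi$.
- $Z\models\Box\varphi$ iff $R(Z)\models\varphi$.
- $Z\models\Diamond\varphi$ iff $\varphi$ holds in some $Z'\subseteq R(Z)$ that contains a successor of every world of $Z$.

This is the *lax* semantics. Let $\mathcal A$ be a finite set of first-order atoms containing dependence, and let $O\subseteq\{\to,\sim\}$. The logic $\mathcal L(\mathcal A,O)$ has the atoms in $\mathcal A$, the operators $\land,\lor,\sqcup,\Diamond,\Box$, and the connectives in $O$. Hidden constants may depend on $\mathcal A$.

Given a model, a team $T$ and a formula $\Phi$, MC asks whether $T\models\Phi$. An instance is *propositional* if $W=T$, $R=\emptyset$ and $\Phi$ has no modalities. PDL is the propositional logic with dependence atoms, $\land$ and $\lor$. The negated dependence atoms of [19] are equivalent to our $\bot$.

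A formula is *downwards closed* if its truth passes to subteams, and an atom is downwards closed if all its instances are. All operators except $\sim$ preserve this property.

**Proposition 4 (cf. [16, 17]).** *Let $\alpha$ have modal depth at most $d$. If two teams meet the same classes of $d$-bisimilarity with respect to the variables of $\alpha$, then both or neither satisfy $\alpha$.*

The usual induction applies. Subteams and successor teams are matched by taking all available worlds of the same classes, and the atomic case holds because the defining sentences do not use equality.

### 2.3 Representation of Inputs as Graphs

The *syntax tree* of $\Phi$ has a node for each occurrence of a subformula. A literal is a leaf labelled with its variable. An atom has one child for each $(i,j)\in J$ and each position $\ell$ of $\bar x_i$. If $i=j$, this child is a leaf labelled $x_{i,\ell}$. Otherwise it is an auxiliary node with two leaves, labelled $x_{i,\ell}$ and $x_{j,\ell}$.

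**Definition 5 (Graphs of an instance).** The graph $G$ consists of the syntax tree and the worlds. A world $w$ is adjacent to a leaf labelled $p$ iff $w(p)=1$. If $R\ne\emptyset$, we also add a path $v,v',v''$ for every world $v$, and an edge $wv''$ for every $(w,v)\in R$.

For a propositional instance, the *sparse graph* $H$ consists of the syntax tree, the worlds and the variables of $\Phi$. A variable is adjacent to the leaves it labels and to the worlds in which it is true.

The graph $H$ differs from the graph of [19] in two respects. False values create no edges, and equal subformulas are not merged.

**Definition 6 (Rank-width).** A *cut* is a partition $(A,B)$ of the vertices. Its *rank* is the rank over $\mathrm{GF}(2)$ of the $A\times B$ part of the adjacency matrix. A *decomposition* is a rooted binary tree whose leaves are the vertices. Each of its nodes $x$ defines a cut whose first part is the set $A_x$ of vertices below $x$. The *width* of the decomposition is the largest rank of these cuts, and the *rank-width* is the least width of a decomposition.

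**Proposition 7 ([21]).** *Given a graph of rank-width $r$, a decomposition of width at most $3r+1$ can be computed in time $2^{O(r)}n^{O(1)}$.*

### 2.4 Considered Parameterisations

The parameter rw is the rank-width of $G$, and sparse-tw is the treewidth of $H$. The modal-depth $\operatorname{md}$ is the nesting depth of $\Diamond$ and $\Box$.

We also need the *level* $\lambda(\psi)$ of a formula. It is $0$ if $\psi$ contains no $\sim$ and only downwards closed atoms. For all other formulas, it is defined as follows:

- An atom has level $1$.
- If the top operator is $\sim$ or $\to$, the level is one more than the largest level of an operand.
- Otherwise it is the largest level of an operand.

**Lemma 8.** *Propositional instances satisfy* rw ≤ team-size + 1, sparse-tw ≤ #variables + 1, *and* rw ≤ 2 · sparse-tw + 2.

*Proof.* Deleting the worlds from $G$, or the variables from $H$, leaves a forest. This gives the first two bounds.

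Take a tree decomposition of $H$ of width $k$. Attach each vertex as a leaf to a bag containing it, and make the tree binary by duplicating bags. At each resulting cut, a bag $S$ covers all crossing edges of $H$. A crossing edge of $G$ therefore has an end in $S$, or joins a world to a leaf whose variable is in $S$. A vertex of $G$ in $S$ accounts for one row or column of the cut matrix. A variable in $S$ accounts for two matrices of rank at most one. So the rank is at most $2(k+1)$. ∎

## 3 Parameterised Complexity of Model Checking

In this section, we prove the following upper bound.

**Theorem 9.** *For every finite set $\mathcal A$ of first-order atoms, MC for $\mathcal L(\mathcal A,\{\to,\sim\})$ can be solved in time $\operatorname{tow}(O(\mathrm{rw}+\operatorname{md}(\Phi)+\lambda(\Phi)+1))\cdot n^{O(1)}$.*

### 3.1 A Single Cut

Until Section 3.3, fix an instance and a cut $(A,B)$ of $G$ of rank at most $r$, where $r\ge1$. All statements also hold with $A$ and $B$ exchanged. The letters $X$ and $Y$ denote sets of worlds in $A$ and in $B$, respectively.

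A *part* of $\Phi$ is an occurrence of a subformula, possibly with some operands of its top $\land$, $\lor$ or $\sqcup$ omitted. The *matrix* of a part $\psi$ has a row for each $X$ and a column for each $Y$, and records whether $X\cup Y\models\psi$. The *index* of $\psi$ is the larger of its numbers of distinct rows and distinct columns. If one of these numbers is $m$, the other is at most $2^m$. Our aim is to bound the index.

Let $\nu(\psi)$ be the largest number of vertex-disjoint paths in the tree of $\psi$ that each join a leaf in $A$ to a leaf in $B$.

**Lemma 10.**

1. *$\nu(\Phi)\le r$.*
2. *The worlds in $B$ show at most $2^r$ patterns of values on the leaves in $A$.*
3. *As $w$ ranges over the worlds in $B$, each of $R(w)\cap A$ and $R^{-1}(w)\cap A$ takes at most $8^r$ values.*

*Proof.* (1) Choose a crossing edge on each path. The crossing edges among their endpoints form a forest with a perfect matching. This matching is unique, so the corresponding submatrix has determinant $1$.

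(2) The cut matrix has at most $2^r$ distinct columns.

(3) Call a world $v$ *torn* if the path $v,v',v''$ crosses the cut. The vertices $v'$ of torn worlds give non-zero rows or columns with disjoint supports, so at most $2r$ worlds are torn. The column of $w$ determines $R(w)\cap A$ up to torn worlds. If $w$ is not torn, the column of $w''$ determines $R^{-1}(w)\cap A$. ∎

For a world $w\in B$, let $\chi_0(w)$ be its pattern on the leaves in $A$, and put
$$\chi_{i+1}(w)=\big(\chi_0(w),\ R(w)\cap A,\ \{\chi_i(v)\mid v\in R(w)\cap B\}\big).$$
The *colour* of $w$ is $\chi(w)=\chi_d(w)$, where $d=\operatorname{md}(\Phi)$. By Lemma 10, the number of colours is at most some $c=\exp_{O(d+1)}(r)$. We choose $c\ge2^r$. Worlds of equal colour are $d$-bisimilar with respect to the variables at leaves in $A$.

A part is *$A$-pure* if all its leaves lie in $A$. Proposition 4 yields:

> **(L)** If $\alpha$ is $A$-pure, the truth of $X\cup Y\models\alpha$ depends only on $X$ and the set $\chi(Y)$ of colours in $Y$.

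In particular, $A$-pure and $B$-pure parts have index at most $m_0=2^{2^c}$.

**Lemma 11.** *Fix a first-order sentence $\gamma$ over the universe $W$, with three set predicates and with binary relations among $R$ and the relations $E_{ij}$ of one atom occurrence in $\Phi$. There is a constant $h$ such that each triple $\bar X$ of sets of worlds in $A$ has a* signature *with the following properties.*

1. *There are at most $\exp_h(r)$ signatures, and each is computable in time $\exp_h(r)\,n^{O(1)}$.*
2. *For every triple $\bar Y$ in $B$, the truth of $\gamma(\bar X\cup\bar Y)$ depends only on $\bar Y$ and the signature of $\bar X$.*

*Proof.* Call two worlds in $A$ *alike* if they are related in the same way to each world in $B$, for all binary relations and in both directions. We claim that there are $2^{2^{O(r)}}$ classes of alike worlds. For $R$, this follows from Lemma 10.

For $E_{ij}$, at most $r$ positions have their two leaves on different sides. The relation of $s\in A$ to the worlds in $B$ is determined by three pieces of data:

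- the pattern of $s$ on the leaves in $B$;
- the values of $s$ at those at most $r$ positions;
- for each direction, the set of patterns from Lemma 10(2) that $s$ matches on all positions whose leaves lie in $A$.

This proves the claim.

Let $q$ be the quantifier rank of $\gamma$. Take the structure induced on $W\cap A$ and expand it by $\bar X$ and a predicate for each class. The signature of $\bar X$ is the rank-$q$ type of this structure, which gives (1). If two triples have the same signature, Duplicator wins the $q$-round game on the full structures by using her strategy in $A$ and copying moves in $B$. This gives (2). ∎

Every atom and every unary or binary operator has a truth condition of the following form, or the negation of one:
$$\exists Z_1,Z_2\subseteq W:\quad\gamma(Z,Z_1,Z_2)\ \text{ and }\ \beta\big(Z_1\models\psi_1,\ Z_2\models\psi_2\big).\tag{1}$$
Here $Z$ is the current team, $\gamma$ is as in Lemma 11, and $\beta$ is a Boolean function. For example, $\gamma$ says $Z=Z_1\cup Z_2$ for $\lor$, and $Z_1=Z_2\subseteq Z$ for $\to$. For an atom, $\gamma$ is its sentence relativised to $Z$.

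**Lemma 12.** *There is a constant $h$ such that the following holds for all $m\ge m_0$. Every atom, and every result of applying one operator to at most two parts of index at most $m$, has index at most $\exp_h(m)$.*

*Proof.* By (1), the row of $X$ is determined by the set of triples
$$\big(\text{signature of }(X,X_1,X_2),\ \text{row of }X_1\text{ for }\psi_1,\ \text{row of }X_2\text{ for }\psi_2\big),$$
where $X_1,X_2\subseteq W\cap A$. The argument for columns is symmetric. ∎

### 3.2 Chains of Connectives

Lemma 12 can be applied only a bounded number of times. The next two lemmas handle arbitrarily many connectives at once.

A *chain* is a sequence $\psi_0,\dots,\psi_\ell$ of parts in which $\psi_i$ combines $\psi_{i-1}$ with an $A$-pure part $\alpha_i$ by one connective. Let $m$ bound the index of $\psi_0$, and let $\operatorname{col}(Y)$ be the column of $Y$ in the matrix of $\psi_0$. For a set $C$ of colours, $Y|C$ is the set of worlds in $Y$ whose colour lies in $C$.

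The first lemma needs no closure property, but relies on lax semantics.

**Lemma 13.** *If the chain uses only $\land$, $\lor$ and $\sqcup$, then $\psi_\ell$ has at most $2^{m4^c}$ distinct columns.*

*Proof.* We show that the column of $Y$ is determined by
$$\rho(Y)=\big\{\big(\operatorname{col}(Y'),\ \chi(Y'),\ \chi(Y\setminus Y')\big)\ \big|\ Y'\subseteq Y\big\}.$$
Suppose $\rho(Y)=\rho(Y^*)$ and $X\cup Y\models\psi_\ell$. Unfolding the semantics gives an index $j$ and teams $X\cup Y=Z_\ell\supseteq\dots\supseteq Z_j$ such that, for all $i>j$:

- at a $\land$-step, $Z_i=Z_{i-1}$ and $Z_i\models\alpha_i$;
- at a $\sqcup$-step, $Z_i=Z_{i-1}$;
- at a $\lor$-step, $Z_i=Z_{i-1}\cup S_i$ for some $S_i\models\alpha_i$.

Moreover, either $j=0$ and $Z_0\models\psi_0$, or step $j$ is a $\sqcup$-step and $Z_j\models\alpha_j$.

Put $Y_i=Z_i\cap B$. Choose $Y_j^*\subseteq Y^*$ that gives the same triple as $Y_j\subseteq Y$, and define
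$$Y_i^*=Y_j^*\ \cup\ (Y^*\setminus Y_j^*)\,\big|\,\chi(Y_i\setminus Y_j).$$
These sets increase with $i$. They satisfy $Y_\ell^*=Y^*$ and $\chi(Y_i^*)=\chi(Y_i)$. Also, $Y_i=Y_{i-1}$ implies $Y_i^*=Y_{i-1}^*$.

At a $\lor$-step, replace $S_i\cap B$ by $Y_i^*|\chi(S_i\cap B)$, which has the same colours. This set contains $Y_i^*\setminus Y_{i-1}^*$, because every colour of that difference lies in
$$\chi(Y_i\setminus Y_j)\setminus\chi(Y_{i-1}\setminus Y_j)\ \subseteq\ \chi(Y_i\setminus Y_{i-1})\ \subseteq\ \chi(S_i\cap B).$$
Leave all teams unchanged inside $A$. By (L) and $\operatorname{col}(Y_j^*)=\operatorname{col}(Y_j)$, the new teams witness $X\cup Y^*\models\psi_\ell$. ∎

The second lemma allows implication in both directions, and hence unbounded alternation.

**Lemma 14.** *Suppose that the chain uses only $\land$, $\lor$, $\sqcup$ and $\to$, and that every $\psi_i$ is downwards closed. Then $\psi_\ell$ has at most $M2^M$ distinct columns, where $M=2^cm^{2^c}$.*

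*Proof.* Call a set *thin* if it has at most one world of each colour. Define
$$\tau(Y)=\big(\chi(Y),\ (\operatorname{col}(Y|C))_C\big),\qquad\sigma(Y)=\big(\tau(Y),\ \{\tau(Y')\mid Y'\subseteq Y\text{ thin}\}\big),$$
where $C$ ranges over all sets of colours. Then $\tau$ takes at most $M$ values and $\sigma$ at most $M2^M$. We use two facts.

(a) $\sigma(Y)$ determines $\sigma(Y|C)$ for every $C$. Indeed, $\tau(Y)$ determines $\tau(Y|C)$, and the thin subsets of $Y|C$ are those of $Y$ with colours in $C$.

(b) If $Y'$ is thin, then $\tau(Y')$ determines $\sigma(Y')$. Indeed, every subset of $Y'$ has the form $Y'|C$.

We show by induction on $i$ that the truth of $X\cup Y\models\psi_i$ depends only on $X$ and $\sigma(Y)$. This is clear for $i=0$. For the step, write $\psi=\psi_{i-1}$ and $\alpha=\alpha_i$. The cases $\land$ and $\sqcup$ follow from (L).

*Case $\alpha\lor\psi$.* Take a witnessing split, and let $C$ be the set of colours sent to $\alpha$. Send all of $Y|C$ to $\alpha$ and none of it to $\psi$. By (L) and downward closure, this is still a witness. So only splits of $Y$ into $Y|C$ and its complement matter, and (a) applies.

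*Case $\alpha\to\psi$.* Take a counterexample $X'\cup Y'$ and enlarge $Y'$ to $Y|\chi(Y')$. Then $\alpha$ stays true by (L), and $\psi$ stays false by downward closure. Again only the sets $Y|C$ matter, and (a) applies.

*Case $\psi\to\alpha$.* Take a counterexample $X'\cup Y'$ and shrink $Y'$ to a thin set with the same colours. Then $\psi$ stays true and $\alpha$ stays false. So only thin subsets of $Y$ matter. By (b), their $\sigma$-values are determined by $\sigma(Y)$. ∎

**Lemma 15.** *Every part of $\Phi$ has index at most $\operatorname{tow}(O(r+\operatorname{md}(\Phi)+\lambda(\Phi)))$.*

*Proof.* Choose a constant $h$ such that each of Lemmas 12–14 turns an index bound $m\ge m_0$ into $\exp_h(m)$. Put $\mu=\nu+\lambda+\operatorname{md}$. None of the three summands increases when we pass to a subformula. We show by induction on $\mu(\psi)$ that $\psi$ has index at most $\exp_{4h\mu(\psi)}(m_0)$. This suffices by Lemma 10(1).

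If $\nu(\psi)=0$, then $\psi$ is pure and we are done. Otherwise, let $\psi_0$ be a minimal subformula occurrence in $\psi$ with $\mu(\psi_0)=\mu(\psi)$. All three summands are constant on the path from $\psi_0$ to $\psi$.

The leaves of $\psi$ outside $\psi_0$ all lie on one side of the cut, say in $A$. Otherwise, a path between two of them would avoid $\psi_0$ and give $\nu(\psi)>\nu(\psi_0)$. Above $\psi_0$, the path to $\psi$ has no modality and no $\sim$, and it can contain $\to$ only if the level is $0$. After grouping siblings, it is therefore a chain. Lemma 14 applies if the level is $0$, and Lemma 13 applies otherwise.

It remains to treat $\psi_0$. If it is an atom, Lemma 12 applies. Otherwise, let $s$ be the number of its operands that are not pure, and put $e=\max(1,s-1)$. Each of them has $\mu$-value at most $\mu(\psi)-e$. This follows from the minimality of $\psi_0$, and because their $\nu$-values are positive and sum to at most $\nu(\psi_0)$.

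Group the $A$-pure operands into one part and the $B$-pure operands into another. Then $\psi_0$ is obtained by at most $s+1\le3e$ applications of Lemma 12. Together with the chain, this makes at most $4e$ applications of $\exp_h$, as required. ∎

### 3.3 The Algorithm

The team-size algorithm of [19] lists the satisfying subteams of each subformula. We compute the same families in compressed form.

*Proof of Theorem 9.* Compute a decomposition by Proposition 7. A *diagram* is a deterministic bottom-up automaton on this tree, with its own state set and transition table at each node. It reads a team, or a tuple of teams, through the membership bits at the worlds.

A diagram can be minimised in polynomial time. Remove the unreachable states, and merge the states at the root according to acceptance. Then proceed downwards, merging two states whenever they lead to the same parent state with every state of the sibling. Two sets now reach the same state at $x$ if and only if no completion outside $A_x$ distinguishes them. For a part $\psi$, the states at $x$ are thus the distinct rows of its matrix for the cut at $x$, and Lemma 15 bounds their number.

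For a sentence $\gamma$ as in Lemma 11, build a diagram as follows. At each node, form the unions of the triples kept at its children, and keep one triple per signature. A transition sends a pair of triples to the kept triple with the signature of their union. Such a replacement never changes the truth of $\gamma$. So we accept the triples at the root that satisfy $\gamma$.

Now process $\Phi$ bottom-up, adding one operand at a time. Literals and constants have diagrams with at most two states per node. In all other cases, follow (1). Take the product of the diagrams for $\gamma$, $\psi_1$ and $\psi_2$, eliminate $Z_1,Z_2$ by the subset construction, complement if necessary, and minimise.

Each step starts from minimised diagrams of parts. So it takes time $n^{O(1)}$ times an elementary function of the bound in Lemma 15. There are $O(|\Phi|)$ steps. Finally, run the diagram of $\Phi$ on $T$. ∎

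The final diagram is deterministic. We can therefore count bottom-up how many subsets of $T$ of each size reach each state, and keep one witness for each.

**Corollary 16.** *Within the time bound of Theorem 9, one can count the subteams of $T$ of each size that satisfy $\Phi$, and find a largest one if any exists.*

## 4 The Dichotomy

Lemma 13 excludes implication, and Lemma 14 requires downward closure. We now show that one of these restrictions is always needed.

**Theorem 17.** *Let $\theta$ be a propositional formula that is not downwards closed. Consider the formulas built from constants, literals, dependence atoms and renamed copies of $\theta$ by $\land$, $\lor$, $\sqcup$ and the operation $\psi\mapsto(\top\to\psi)$. MC for these formulas is PSPACE-hard on propositional instances whose* sparse-tw *is bounded by a constant depending only on $\theta$.*

*Proof.* We reduce from the truth of $\exists x_1\forall x_2\cdots\forall x_n\,(C_1\land\dots\land C_m)$, where the $C_j$ are clauses. The formula will describe a game in which two players delete worlds. Adam has to record the chosen bits separately for each clause. Eve may challenge his record once, so a single test at the end suffices.

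*Worlds.* Choose a team $Z_0$ and an assignment $t$ with $Z_0\not\models\theta$ and $Z_0\cup\{t\}\models\theta$. The team $T$ consists of:

- one *anchor* for each member of $Z_0$;
- the *controls* $f$ and $g_{k,b}$, for $1\le k\le n$ and $b\in\{0,1\}$;
- the *states* $(j,k,b,s)$, for $1\le j\le m$, $1\le k\le n$ and $b,s\in\{0,1\}$.

We call $k$ the *layer* and $b$ the *bit* of a state. Let $e_{j,k,b}$ be $1$ if setting $x_k=b$ satisfies $C_j$, and $0$ otherwise. The states $(j,1,b,e_{j,1,b})$ are *initial*. A state $(j,k-1,b',s')$ is a *parent* of $(j,k,b,s)$ if $s=\max(s',e_{j,k,b})$. A state is *due* in a team if it is initial or one of its parents is absent.

For bits $b_1,\dots,b_k$, let $q_j(b_1\dots b_k)=(j,k,b_k,s)$, where $s$ records whether these bits satisfy $C_j$. For $k\ge2$, this is the only state with bit $b_k$ that has $q_j(b_1\dots b_{k-1})$ as a parent.

Let $K_k$ be the set of states whose layer has the parity of $k$, and let $K_{k,b}$ consist of those with bit $b$. Put $G_k=\{g_{k,0},g_{k,1}\}$. Let $\Gamma$ be the set of all controls, and let $\Gamma_\pi$ be the union of the $G_k$ with $k\equiv\pi\pmod2$. For a set $S$ of worlds, or a single world, $[S]$ denotes a variable that is true exactly on $S$. Thus $\neg[S]$ says that the team avoids $S$.

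*Testing for presence.* For each of the four sets $K=K_{k,b}$, take a copy $\theta_K$ of $\theta$ on fresh variables. On these variables, the anchors take the values of the members of $Z_0$, and all other worlds take the values of $t$. Let $K^+$ be $K$ together with the anchors, and put
$$\mathrm{hit}(K)=\Big(\big([K^+]\land\theta_K\big)\lor\neg[K^+]\Big)\sqcup\bigsqcup_{z\text{ anchor}}\neg[z].$$
This formula holds in every team that meets $K$. It fails in every team that avoids $K$ and contains all anchors.

*The formula.* Let $\mathrm{pick}_k$ be $[g_{k,0}]\sqcup[g_{k,1}]$ for odd $k$, and $\bot$ for even $k$. For $1\le k\le n$, put
$$\mathrm{test}_k=\bigwedge_{b\in\{0,1\}}\big(\neg[g_{k,b}]\sqcup\mathrm{hit}(K_{k,b})\big),$$
$$\Phi_k=\mathrm{pick}_k\lor\Big(\top\to\Big(\big([G_k]\sqcup[K_k\cup\{f\}]\big)\lor\big(\mathrm{test}_k\land\Phi_{k+1}\big)\Big)\Big).$$
The formula $\Phi_{n+1}$ is the conjunction of the following.

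- **(E1)** $\neg[\Gamma]\lor\mathsf{dep}(;[G_1],\dots,[G_n],[f])$. The remaining controls lie in just one of $G_1,\dots,G_n,\{f\}$.
- **(E2)** $\neg[f]\sqcup\bigwedge_j\big(\neg[(j,n,0,1)]\sqcup\neg[(j,n,1,1)]\big)$.
- **(E3)** For $\pi\in\{0,1\}$, the formula $\neg[\Gamma_\pi]\sqcup\bigwedge_q\big(\neg[q]\sqcup\bigsqcup_{q'}\neg[q']\big)$, where $q$ ranges over the non-initial states of $K_\pi$ and $q'$ over the parents of $q$. If a control of $\Gamma_\pi$ remains, every remaining state of $K_\pi$ is due.

Then $T\models\Phi_1$ if and only if Eve wins the following game, starting from $T$. Round $k$ has three steps.

1. If $k$ is odd, Eve may delete one world of $G_k$.
2. Adam deletes any set of worlds.
3. Eve deletes either a subset of $G_k$ or a subset of $K_k\cup\{f\}$. She loses unless $\mathrm{test}_k$ now holds.

After round $n$, she wins if $\Phi_{n+1}$ holds.

*If the QBF is true, Eve wins.* Before round $k$, she maintains bits $b_1,\dots,b_{k-1}$ that follow her strategy for the QBF. She also ensures that $G_1,\dots,G_{k-1}$ have been deleted and, if $k\ge2$, that all $q_j(b_1\dots b_{k-1})$ are absent.

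For odd $k$, the only *open* bit is the bit $b$ that her strategy prescribes, and she deletes $g_{k,1-b}$ in step 1. For even $k$, both bits are open. Suppose that after Adam's move, some open bit $b$ has all states $q_j(b_1\dots b_{k-1}b)$ absent. Then she sets $b_k=b$ and deletes $G_k$, so $\mathrm{test}_k$ holds.

Otherwise she *challenges*. For each open bit, she selects one such state that is present. The selected states are due. She deletes $f$ and all other states of $K_k$, and $\mathrm{test}_k$ holds. In each later round $i$, she deletes $G_i$. At the end, all remaining controls lie in $G_k$ and all remaining states of $K_k$ are due. So (E1)–(E3) hold.

If she never challenges, no control other than $f$ remains. Each $q_j(b_1\dots b_n)$ is absent and has last entry $1$. Again (E1)–(E3) hold.

*If the QBF is false, Adam wins.* He never deletes anchors or controls. Before round $k$, he maintains bits $b_1,\dots,b_{k-1}$ that follow his strategy for the QBF. He also ensures that $f$ is present, that all absent states have layer less than $k$, and that those of layer $k-1$ are exactly the $q_j(b_1\dots b_{k-1})$.

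For odd $k$, he chooses $b_k$ such that $g_{k,b_k}$ has survived step 1. For even $k$, he takes $b_k$ from his strategy. He then deletes all due states of $K_{k,b_k}$. These have layer at most $k$, and those of layer $k$ are exactly the $q_j(b_1\dots b_k)$. Parents have the opposite parity, so no remaining state of $K_{k,b_k}$ is due.

If Eve now deletes $g_{k,b_k}$, she cannot delete anything outside $G_k$, and the invariant persists. If this happens in every round, then (E2) fails at a falsified clause.

Otherwise, consider the first round $k$ in which $g_{k,b_k}$ survives. By $\mathrm{test}_k$, some $q\in K_{k,b_k}$ survives as well, and $q$ is not due. From now on, Adam deletes nothing. The control $g_{k,b_k}$ stays to the end, so (E1) forces Eve to delete all of $G_i$ for each $i>k$. This takes up her step 3 in every later round. Hence no further state is deleted, and (E3) fails at $q$.

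*Treewidth.* Delete from $H$ all variables except the $[g_{k,b}]$, the $[G_k]$ and the $[q]$ for states $q$. Also delete the nodes of $\Phi_{n+1}$ down to and including its large conjunctions and its dependence atom. This removes a constant number of vertices. What remains consists of pieces of constant size: one for each round, one for each pair $(j,k)$, and isolated vertices. Pieces are adjacent only if they belong to consecutive rounds, or to the same $j$ and consecutive layers. So the treewidth is bounded by a constant. ∎

**Theorem 18.** *Let $\mathcal A$ be a finite set of first-order atoms containing dependence, and let $O\subseteq\{\to,\sim\}$.*

1. *If $O=\emptyset$, or if $O=\{\to\}$ and all atoms in $\mathcal A$ are downwards closed, then MC for $\mathcal L(\mathcal A,O)$ parameterised by* rw + modal-depth *is in FPT.*
2. *Otherwise, MC is PSPACE-complete, already on propositional instances of constant* sparse-tw *and constant* rw.

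*Proof.* In the first case, all formulas have level at most $1$, and Theorem 9 applies.

In the second case, recursive evaluation gives membership in PSPACE. If $O=\{\to\}$, apply Theorem 17 to an instance of an atom that is not downwards closed. If ${\sim}\in O$, take $\theta={\sim}\bot$ and replace $\top\to\psi$ by the equivalent ${\sim}(\top\lor{\sim}\psi)$. This only subdivides edges of $H$. Lemma 8 then bounds rw. ∎

The remaining features of the tractable cases are also needed.

**Theorem 19 (⋆).**

1. *MC for $\mathcal L(\{\mathsf{dep}\},\emptyset)$ with unbounded modal depth is NP-hard for* rw ≤ 5.
2. *MC for PDL is NP-hard on instances for which $H$ has constant treewidth after equal subformulas are merged.*
3. *Under ETH, there is no $h$ such that MC for $\mathcal L(\{\mathsf{dep}\},\{\to\})$ can be solved on propositional instances in time $\exp_h(\mathrm{rw})\,n^{O(1)}$.*

## 5 The Exact Runtime for PDL

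For PDL, we avoid the tower by searching for one witness instead of representing all subteams. We first need a counting lemma.

Consider an $\land/\lor$-tree whose inputs are divided into *set* and *free* inputs. Assign truth values to the set inputs and propagate the constants. The *residual* is the resulting constant if the root is determined. Otherwise, it is the component of the root among the undetermined nodes.

**Lemma 20.** *If the tree has at most $k\ge1$ disjoint paths between set and free inputs, then it has at most $4^{2k-1}$ residuals.*

*Proof.* Without such paths, there are at most two residuals. Otherwise we may assume that the maximum number of paths is $k$, and use induction. Let $v$ be a lowest node whose subtree has $k$ such paths. Its children with both kinds of inputs have path numbers $k_i$ with $1\le k_i<k$ and $\sum k_i\le k$. Their residuals can be combined in at most $\prod4^{2k_i-1}\le4^{2k-2}$ ways. The residual at $v$ is either a constant or determined by this combination.

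As in Lemma 15, the inputs outside the subtree of $v$ are all set or all free. In both cases, the residual at the root is a constant or determined by the residual at $v$. The first step adds at most one constant, namely the absorbing value of $v$, and the second adds at most two. In total, there are at most $4^{2k-2}+3\le4^{2k-1}$ residuals. ∎

**Theorem 21.** *MC for PDL can be solved in time $2^{2^{O(\mathrm{rw})}}n^{O(1)}$.*

*Proof.* Call the occurrences of constants, literals and dependence atoms *units*. A *solution* assigns to each unit $u$ a set $S_u\subseteq T$ with $S_u\models u$, such that the following holds for each $t\in T$: the $\land/\lor$-tree of $\Phi$ is true when exactly the units with $t\in S_u$ are true. By downward closure, $T\models\Phi$ if and only if a solution exists. We may close each $S_u$ under agreement on the variables of $u$.

Compute a decomposition of width $r=O(\mathrm{rw})$, and assume $r\ge1$. At a node $x$, a unit is *inside*, *outside* or *split* if all, none or only some of its leaves lie in $A_x$. Two worlds on the same side of the cut are *$x$-twins* if they agree on all leaves on the other side. By Lemma 10, there are at most $r$ split units, and at most $2^r$ twin classes on each side.

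*Options.* We say that $x$ *decides* the pair $(t,u)$ if $u$ is inside, or if $u$ is split and $t\in A_x$. The nodes deciding a given pair form a path ending at the root.

Let $x$ have children $y$ and $z$. A pair first decided at $x$ involves one of the at most $2r$ units that are split at $y$ or $z$. For such a unit $u$, the worlds concerned form at most three groups:

- $T\cap A_y$, if $u$ is outside at $y$, divided into $y$-twin classes;
- $T\cap A_z$, if $u$ is outside at $z$, divided into $z$-twin classes;
- $T\setminus A_x$, if $u$ is inside at $x$, divided into $x$-twin classes.

At a leaf $x$, only the last kind of group occurs, for at most one unit. An *option* at $x$ says, for each such unit $u$ and each such class, whether the class is put into $S_u$. There are $2^{2^{O(r)}}$ options. The worlds of a class agree on the variables of $u$, so every closed solution arises from a choice of options.

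*Summaries.* A *partial choice* at $x$ fixes the options in the subtree of $x$. Let $S_u^x$ be the set of worlds that it puts into $S_u$. We discard the choice unless $S_u^x\models u$ for all $u$. For each world $t$, substituting the decided pairs into $\Phi$ gives a residual $\Phi_t$. The *summary* of the partial choice consists of:

1. for each split unit $u$, the set of $t\in T\setminus A_x$ with $S_u^x\cup\{t\}\not\models u$;
2. the residual $\Phi_t$ of each $t\in T\setminus A_x$;
3. the set of pairs (twin class of $t$, $\Phi_t$) for $t\in T\cap A_x$.

Suppose that a full choice of options gives a solution. We claim that this remains so when its partial choice at $x$ is replaced by one with the same summary.

Inside and outside units clearly remain satisfied. A dependence atom holds if and only if it holds on all pairs of worlds, so split units remain satisfied by item 1. By item 2, the worlds outside $A_x$ still make $\Phi$ true.

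Now let $t\in T\cap A_x$. By item 3, its new residual is the old residual of an $x$-twin $t'$. Let $u$ be outside at $x$. The pair $(t,u)$ is first decided at an ancestor of $x$, or at a node incomparable with $x$ at which $u$ is inside. In both cases, $t$ and $t'$ lie in the same class of the relevant group. So $t\in S_u$ iff $t'\in S_u$, and $t$ makes $\Phi$ true. This proves the claim.

*Algorithm.* Proceed bottom-up. At each node, combine the partial choices kept at its children with every option, and keep one choice per summary. Summaries are computable in polynomial time. By the claim, if a solution exists, then one is kept at the root.

It remains to count the summaries. The residual in item 2 depends only on the twin class of $t$. In items 2 and 3, each set unit has a leaf in $A_x$ and each free unit has a leaf outside $A_x$. So Lemmas 10 and 20 allow at most $16^r$ residuals, and both items have $2^{2^{O(r)}}$ values.

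For item 1, let $u=\mathsf{dep}(P;Q)$ and $s\in T\cap A_x$. For each of $P$ and $Q$, record the pattern of $s$ on the leaves in $A_x$ if some world outside $A_x$ shares it, and otherwise record only that none does. Together with the twin class of $s$, this determines which outside worlds conflict with $s$. There are thus at most $2^r(2^r+1)^2$ such conflict sets, and each set in item 1 is a union of them. In total, there are $2^{2^{O(r)}}$ summaries. ∎

**Theorem 22.** *Under ETH, MC for PDL cannot be solved in time $2^{2^{o(\mathrm{rw})}}n^{O(1)}$.*

*Proof.* As in [19], we reduce from 3-colourability and let assignments represent vertices. Given a graph with $N$ vertices, let $T$ consist of their binary codes over a tuple $\bar x$ of $\lceil\log N\rceil$ variables. Let $\delta_v$ be the disjunction of literals that excludes exactly the code of $v$. Then
$$\varphi=\bigwedge_{uv\text{ edge}}\big((\delta_u\land\delta_v)\lor\mathsf{dep}(;\bar x)\big)$$
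holds exactly in the independent sets. So $T\models\varphi\lor\varphi\lor\varphi$ if and only if the graph is 3-colourable. By Lemma 8, $\mathrm{rw}=O(\log N)$. The assumed algorithm would therefore run in time $2^{N^{o(1)}}$. ∎

## 6 Conclusion

Structure can make model checking in team semantics tractable even when the team and the formula are both large. For the logics $\mathcal L(\mathcal A,O)$ and the parameter rank-width plus modal depth, Theorem 18 says exactly when this happens, provided P ≠ PSPACE. The only obstacles are Boolean negation, and implication combined with an atom that is not downwards closed.

Three questions remain. Does the doubly exponential bound of Theorem 21 extend to independence logic? What happens under strict semantics, where the proof of Lemma 13 fails? Does the hard side of the dichotomy persist for every atom when Boolean disjunction is removed?

## A Appendix

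*Proof of Theorem 19.*

(1) We adapt the reduction from CNF satisfiability in [7]. Assume that no clause contains complementary literals. For each clause, take an $R$-path $w_0,\dots,w_n$. Let $w_i(q)=1$ iff $x_i$ occurs in the clause, and let $w_i(p)=1$ iff it occurs positively. Let $T$ consist of the starting worlds, and put
$$\Phi=\bigvee_{i=1}^n\Box^i\big(q\land\mathsf{dep}(;p)\big).$$
The $i$-th disjunct accepts a set of clauses if and only if all of them contain $x_i$ with the same sign. So $T\models\Phi$ if and only if the CNF is satisfiable. The graph $G$ is a forest plus two complete bipartite graphs, one for $p$ and one for $q$. Each of these adds at most $2$ to the rank of a cut, so $\mathrm{rw}\le5$.

(2) We reduce from bin packing with item sizes $a_1,\dots,a_n$ and $k$ bins of capacity $L$. This problem is NP-hard with all numbers in unary [11]. For item $i$, create $k$ groups of worlds, one of size $a_i+1$ and the others of size $1$. Let $P$, $Q$ and $I$ list indicator variables of the items, the groups and the single worlds, respectively. Put
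$$\psi=\mathsf{dep}(P;Q)\land\bigvee_{j=1}^{L+n}\mathsf{dep}(;I),\qquad\Phi=\bigvee_{j=1}^{k}\psi.$$
A team satisfies $\psi$ if and only if it has at most $L+n$ worlds and meets at most one group of each item. In a cover of all worlds by $k$ such teams, each team must contain exactly one whole group of each item. These covers therefore correspond to packings.

After merging, only a constant number of subformulas remain. Delete their nodes. The graph falls into one component per item, and deleting the item's variable from that component leaves a forest. So the treewidth is constant.

(3) Under ETH, for each fixed $\ell$, QBFs with $\ell$ quantifier blocks, a CNF or DNF matrix and primal treewidth $k$ cannot be decided in time $\exp_\ell(o(k))\,n^{O(1)}$ [9]. By negating if necessary and adding dummy blocks, we may assume the form $\forall X_1\exists X_2\cdots\exists X_d\,F$, with $F$ in CNF and $d\le\ell+2$.

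We use the encoding of assignments from [8, 12], one block at a time. Let $T$ have worlds $t_{x,0}$ and $t_{x,1}$ for each variable $x$, and write $o_{x,b}=\neg[t_{x,b}]$. For an assignment $\sigma$ to the first $i$ blocks, obtain $T_\sigma$ by deleting $t_{x,1-\sigma(x)}$ for each assigned $x$.

Obtain $\Theta_d$ from $F$ by replacing $x$ with $o_{x,0}$, $\neg x$ with $o_{x,1}$, and disjunction with $\sqcup$. For a total assignment $\sigma$, we have $T_\sigma\models\Theta_d$ iff $\sigma\models F$. Put
$$\Theta_{i-1}=\Big(\Theta_i\land\bigwedge_{x\in X_i}(o_{x,0}\sqcup o_{x,1})\Big)\to\Big(\bigsqcup_{x\in X_{\le i}}(o_{x,0}\land o_{x,1})\sqcup\bigsqcup_{x\in X_{>i}}(o_{x,0}\sqcup o_{x,1})\Big).$$
Let $\sigma$ assign the first $i-1$ blocks. The counterexamples to $\Theta_{i-1}$ within $T_\sigma$ are exactly the teams $T_{\sigma'}\models\Theta_i$ in which $\sigma'$ extends $\sigma$ to $X_i$. So $T\models\Theta_0$ expresses $\neg\exists X_1\neg\exists X_2\cdots\neg\exists X_d\,F$. As $d$ is even, this is the given QBF.

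Delete the implications and the large conjunctions and disjunctions outside the clauses. These are $O(d)$ nodes. What remains of $H$ is a subdivided incidence graph of $F$, with two vertices per variable and pieces of constant size attached to these pairs. By Lemma 8, $\mathrm{rw}=O(k+d)$. For $\ell=h+1$, the assumed algorithm would run in time $\exp_h(O(k))\,n^{O(1)}=\exp_\ell(o(k))\,n^{O(1)}$, a contradiction. ∎
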